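# The Price of Causality in Maximum-Hands-Off Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum-hands-off control that holds a disturbed plant near the origin depends on the future of the disturbance. We determine how closely feedback can match it, for controllable linear plants with independent inputs and measured state. The clairvoyant control has amplitude 1 and keeps the state within a small tolerance $\delta$ on $[0,T]$. The feedback has amplitude $1+\varepsilon$. For every disturbance, it may be on at most $R$ times as long and must keep the state within $K\delta$. We prove that, for fixed $\varepsilon>0$ and $R\ge R_0$, the least possible $K$ is of order $1$, $\log T$ or $\|e^{TA}\|$, according as the free motion is bounded, grows polynomially or grows exponentially. Here $R_0=1$ if the nontrivial Jordan blocks on the imaginary axis all have the same size, so that feedback is then on no longer than the clairvoyant optimum. Otherwise $R_0$ is the number of Jordan blocks on the axis, and this number cannot be lowered in general. The upper bounds are attained by a bang-off-bang feedback that does not know the horizon.

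## 1 Introduction

A thruster, an engine or a wireless link costs least when it is switched off. Nagahara, Quevedo and Nešić [1] made this a design principle: among the controls that perform a given task, use one of shortest support. They called it a *maximum-hands-off control*, and showed that under a normality assumption it is found by minimizing the $L^1$ norm. See [3] for optimality conditions without normality and [4] for a robust version of the equivalence.

Such a control is planned for the whole horizon. When the task is to hold a plant near its operating point against a disturbance, the plan needs the future of the disturbance, and it has to be replaced by feedback. The self-triggered feedback of [2] gives practical stability at a sparsity rate chosen by the designer, which need not be the best rate. The receding-horizon scheme of [5] is optimal for a discrete-time $\ell^1$ problem without disturbances, and [6] optimizes an expected cost under a known stochastic model. We ask whether feedback can be off as long as the maximum-hands-off control computed with hindsight, *for every disturbance*.

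We answer this question for controllable plants $\dot x=Ax+Bu+d$ with $B$ of full column rank. Suppose that a clairvoyant control of amplitude 1 can keep $\|x(t)\|\le\delta$ on $[0,T]$. We allow the feedback the amplitude $1+\varepsilon$ and $R$ times the least clairvoyant on-time, and seek the least $K$ for which it can guarantee $\|x(t)\|\le K\delta$. For all sufficiently small $\delta$ the answer is as follows, up to factors independent of $\delta$ and $T$.

| Growth of $e^{tA}$ | On-time ratio | Least $K$ |
|---|---|---|
| bounded | $R\ge1$ | $1$ |
| polynomial | $R\ge R_0$ | $1+\log T/\log(1+R)$ |
| exponential | fixed $R\ge1$ | $\Vert e^{TA}\Vert$ |

The number $R_0$ never exceeds the order of the plant. It equals 1 for chains of integrators, for passive mechanical systems and for the example of [1]. For these plants, an arbitrarily small actuator margin lets feedback match the clairvoyant on-time, with at most a logarithmic loss in accuracy. The margin cannot be dropped in general, and no constant ratio $R$ removes the logarithm from the second row.

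Comparison with a clairvoyant optimum is the subject of competitive analysis, where giving the online algorithm slightly stronger resources is a standard device [11]. Competitive controllers are known for quadratic and strongly convex costs [7, 8]. Those results bound the sum of a state cost and a control cost, and do not bound the on-time. For $A=0$, $B=I$ and unbounded inputs, the fuel version of our problem is a case of convex body chasing, which has a finite competitive ratio [9, 10]. Online tracking has also been studied with the number of updates [12] and the squared error [13] as criteria. We know of no earlier result that compares the on-time of a feedback with the clairvoyant optimum.

Our controller has three parts. A dead-zone law removes the fast part of the disturbance. A cascade of filters and thresholds removes the slow part, one time scale after another. A price on the remaining modes allows one burn to serve several modes. The cascade borrows the principle of thresholding above the noise level [14] and the separation of scales used in nested saturations [15]. The prices follow the idea of Blackwell's approachability theorem [16]. The point of the construction is that each time scale adds $O(\delta)$ to the error, while the fuel losses do not accumulate over the scales.

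Section 2 fixes notation, and Section 3 states the clairvoyant and causal problems. Section 4 reviews the facts on minimum-fuel control that we use. Section 5 gives the main theorem and proves its lower bounds. Sections 6 and 7 construct the feedback, first for chains of integrators and then for general plants. Section 8 contains examples, and Section 9 concludes.

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the maximum norm of a vector. As in [1], $\|u_i\|_{L^0}$ is the measure of the closure of $\{t\in[0,T]:u_i(t)\ne0\}$. Given weights $\lambda_1,\dots,\lambda_m>0$ with maximum $\bar\lambda$, the *on-time* and the *fuel* of a control are
$$J_0(u)=\sum_i\lambda_i\|u_i\|_{L^0},\qquad J_1(u)=\sum_i\lambda_i\|u_i\|_{L^1}.$$
If $\|u(t)\|_\infty\le a$, then $J_1(u)\le aJ_0(u)$. Integrals without limits are over $[0,T]$.

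All signals vanish for $t<0$. Proper rational functions of $s$ act on them as transfer functions with zero initial state, so $s^{-1}$ is integration. A *filter* is a real proper rational function $F$ with all poles in the open left half-plane. Its impulse response is a finite measure on $[0,\infty)$, whose total variation we denote by $\|F\|_*$. This number bounds the gain of $F$ in $L^1[0,T]$ and $L^\infty[0,T]$, for any norm on the signal values. It is submultiplicative and is unchanged by $s\mapsto s/\gamma$ for $\gamma>0$.

With $n$ the order of the plant, put $E_\gamma(s)=1-\bigl(1-(1+s/\gamma)^{-n}\bigr)^n$. For $0\le i\le n$, both $s^iE_\gamma$ and $s^{-i}(1-E_\gamma)$ are filters, and
$$\|s^iE_\gamma\|_*=\gamma^i\|s^iE_1\|_* .\tag{1}$$

A real function is *sublinear* if it is convex and positively homogeneous. It may take negative values.

**Lemma 1 (Averaging).** *Let the impulse response of $P$ be a probability measure with mean $\tau$. Let $\psi$ be sublinear, and let $a$ be a bounded signal with $|\psi(a(t))|\le\theta$ on $[0,T]$. For every interval $I\subset[0,T]$,*
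$$\int_I\psi(Pa)\le\int_I\psi(a)+2\theta\tau .$$
*The last term can be omitted if $\psi\ge0$ and $I$ starts at $0$.*

**Proof.** Jensen's inequality gives $\psi(Pa)\le P\psi(a)$. Moving $I$ to the left by $t$ increases $\int_I\psi(a)$ by at most $2\theta t$. In the special case it does not increase the integral. Average over $t$. ∎

The letter $C$ denotes positive constants that depend only on the plant and the weights. Constants in $O(\cdot)$ may also depend on $\varepsilon$ and on accuracy parameters. They never depend on the signals, on $\delta$, $T$ or $R$, or on the scale ratio $L$ used below.

## 3 Hands-Off Control Problems

We consider the plant
$$\dot x=Ax+Bu+d,\qquad x(0)=0,\tag{2}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Throughout, $(A,B)$ is controllable and $\operatorname{rank}B=m$. The disturbance $d$ is any locally integrable signal. We write $G=(sI-A)^{-1}$, and $B_i$ for the columns of $B$.

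Fix $\delta>0$. A measurable control $v$ is *admissible* for $d$ on $[0,T]$ if $\|v(t)\|_\infty\le1$ and its trajectory $x^v=G(Bv+d)$ satisfies $\|x^v(t)\|\le\delta$ on $[0,T]$.

**Problem 2 (Clairvoyant Maximum-Hands-Off Control).** *Given $d$ on $[0,T]$, find $V(d)=\inf J_0(v)$ over all admissible $v$.*

A *causal controller* is a map $d\mapsto u$ such that, for each $t$, the control on $[0,t]$ depends only on the disturbance on $[0,t]$. By (2), the past of $x$ and $u$ determines the past of $d$, so this is deterministic state feedback with memory. The controller *achieves* $(R,K)$ if $\|u(t)\|_\infty\le1+\varepsilon$ and
$$J_0(u)\le R\,V(d),\qquad \max_{0\le t\le T}\|x(t)\|\le K\delta\tag{3}$$
for every $d$ that has an admissible control on $[0,T]$.

**Problem 3 (Causal Hands-Off Control).** *Given $\varepsilon,\delta,T$ and $R$, find the infimum $K^*$ of those $K$ for which some causal controller achieves $(R,K)$.*

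**Remark 4 (Freezing).** Let $v$ be admissible on $[0,t]$. After time $t$, replace $v$ by $0$ and $d$ by the constant $-Ax^v(t)$. Then $x^v$ stays constant, so $v$ is admissible on any longer horizon at the same cost. A causal controller does not notice the change before $t$. In particular, a controller satisfying (3) must be off as long as the zero control is admissible.

## 4 Review of Minimum-Fuel Control

The facts in this section are classical in substance; see [17] for Lemma 6 and [18] for the duality in Lemma 7. We prove the forms that we need.

Controllability gives
$$\|p\|\le C\max_i\max_{0\le t\le1}|p^\top e^{-tA}B_i|,\qquad p\in\mathbb R^n.\tag{4}$$
A *pulse of width $\mu$* is a control with one component constantly $1$ or constantly $-1$ on an interval of length $\mu$, and with all other values zero.

**Lemma 5 (Pulses).** *There are $c_0,\bar\mu>0$ such that, for every $p\in\mathbb R^n$ and $0<\mu\le\bar\mu$, some pulse $v$ of width $\mu$ in $[0,1]$ satisfies $\int_0^1p^\top e^{-tA}Bv\,dt\ge c_0\mu\|p\|$.*

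**Proof.** The functions $p^\top e^{-tA}B_i$ have Lipschitz constant $C\|p\|$ on $[0,1]$. Place the pulse at a point where the maximum in (4) is attained, with the matching sign. ∎

**Lemma 6 (Bang-off-bang).** *Let $\|\bar u(t)\|_\infty\le a$ on a bounded interval $I$. There is a control $u$ on $I$ with components in $\{0,\pm a\}$ and finitely many switchings such that $\int_Ie^{-tA}B(u-\bar u)\,dt=0$ and $aJ_0(u)\le J_1(\bar u)$ on $I$.*

**Proof.** Let $h_1,\dots,h_r$ be a basis of the span of $1$ and the entries of $e^{-tA}B$. Let $h_0$ be a real entire function outside this span. The vectors $(\int_Ih_jw)_{j=0}^r$ with $0\le w\le1$ form a compact convex set.

Given $w$, choose $\hat w$ with the same moments for $j\ge1$ and the largest moment for $j=0$. Its moment vector is a boundary point, so $\hat w$ maximizes $\int_Ih\hat w$ for some nonzero combination $h$ of the $h_j$. Hence $\hat w$ is almost everywhere the indicator of $\{h>0\}$, a finite union of intervals of total length $\int_Iw$. Apply this to the positive and negative parts of each $\bar u_i/a$, and subtract. ∎

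Suppose now that $A$ has no eigenvalue with positive real part. Let $\Pi$ be the spectral projection onto the subspace $X$ belonging to the eigenvalues on the imaginary axis. On $X$ write $A=S+N$, with $S$ semisimple, $N$ nilpotent and $SN=NS$. The group $e^{tS}$ is bounded.

Let $\mathcal P$ be the set of linear functionals $p$ on $X$ such that $|p\,e^{-tA}\Pi B_i|\le\lambda_i$ for all $i$ and all $t\ge0$. These are the costates for which the dead-zone law of [1] allows the control to stay off forever. Define
$$\phi(y)=\sup_{p\in\mathcal P}p(y),\qquad y\in X.$$

**Lemma 7 (Fuel seminorm).**

*(a) $\phi$ is a seminorm with kernel $NX$.*

*(b) $\phi(e^{tA}y)=\phi(e^{tS}y)=\phi(y)$ for real $t$, and $\phi(\Pi Bu)\le\sum_i\lambda_i|u_i|$.*

*(c) For each $\eta>0$ there is $T_\eta$ such that every $y\in X$ has a control $u_y$, supported in $[0,T_\eta]$, with*
$$\int_0^{T_\eta}e^{-tA}\Pi Bu_y\,dt=y,\qquad \|u_y(t)\|_\infty=O(\|y\|),$$
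*and total fuel at most $\phi(y)+\eta\|y\|$.*

**Proof.** By (4), the functionals $pe^{-tA}$ are bounded uniformly in $p\in\mathcal P$ and $t\ge0$. Thus $\mathcal P$ is compact and the polynomial $pe^{-tN}$ is bounded, which forces $pN=0$. Conversely, if $pN=0$, a small multiple of $p$ lies in $\mathcal P$. This proves (a).

For $p\in\mathcal P$, the function $pe^{-tA}=pe^{-tS}$ is almost periodic. The inequalities defining $\mathcal P$ therefore hold for all real $t$, and (b) follows.

For (c), consider the points $\int_0^\infty e^{-tA}\Pi Bu\,dt$, where $u$ is bounded, has compact support and has fuel at most 1. They form a convex set with polar $\mathcal P$. Its closure is $\{\phi\le1\}$, so it contains $\{\phi<1\}$. The compact set $\{\phi+\eta\|\cdot\|\le1\}$ lies in the convex hull of finitely many points of $\{\phi<1\}$. Take convex combinations of the corresponding controls and rescale. ∎

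## 5 Causal and Clairvoyant Hands-Off Control

Let $q$ be the number of complex Jordan blocks of $A$ on the imaginary axis, and let $\nu$ be their largest size. Put $R_0=1$ if all such blocks of size at least 2 have the same size, which includes the case that there are none. Otherwise put $R_0=q$.

**Theorem 8.** *Let $(A,B)$ be controllable with $\operatorname{rank}B=m$, and let $0<\varepsilon\le1$. There are $\delta_0\in(0,1]$ and $c_*,C_*>0$, depending only on the plant, the weights and $\varepsilon$, such that the following hold for $0<\delta\le\delta_0$ and $T\ge2$.*

*(i) If $\sup_{t\ge0}\|e^{tA}\|<\infty$ and $R\ge1$, then $1\le K^*\le C_*$.*

*(ii) If no eigenvalue has positive real part, $\nu\ge2$ and $R\ge R_0$, then*
$$c_*\Bigl(1+\frac{\log T}{\log(1+R)}\Bigr)\le K^*\le C_*\Bigl(1+\frac{\log T}{\log(1+R)}\Bigr).$$
*The lower bound holds for every $R\ge1$, even if the first condition in (3) is weakened to $J_0(u)\le RV(d)+\delta\sqrt T$.*

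*(iii) If some eigenvalue has positive real part and $R\ge1$, then $c_R\|e^{TA}\|\le K^*\le C_*\|e^{TA}\|$, where $c_R>0$ may also depend on $R$.*

*Each upper bound is achieved by a controller independent of $T$. Its control is bang-off-bang, has finitely many switchings on bounded intervals, and satisfies $J_0(u)\le RJ_1(v)$ for every admissible $v$.*

The upper bounds are proved in Section 7.

**Proof of the lower bounds.** Fix a controller that achieves $(R,K)$, and put $\rho=(1+\varepsilon)R$. By causality, we may build $d$ step by step while observing $u$.

*Case (i).* Let $d$ move the uncontrolled state to norm $\delta$ in a time $\tau$ and hold it there. The zero control is admissible, and $u$ changes $x(\tau)$ by $O(\tau)$. Letting $\tau\to0$ gives $K\ge1$. This argument applies to every plant and does not use the bound on $J_0(u)$.

*Case (ii).* The weakened condition implies
$$J_1(u)\le\rho J_0(v)+2\delta\sqrt T\quad\text{for every admissible }v.\tag{5}$$
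We have $\|e^{tA}\|\le C(1+t)^{\nu-1}$ for $t\ge0$. A fixed unit vector $p$ with $p^\top N^{\nu-1}\Pi\ne0$ satisfies $\|p^\top e^{tA}\|\ge C^{-1}(1+t)^{\nu-1}$. Put
$$L=\lceil C_1\rho\rceil,\qquad J=\Bigl\lfloor\frac{\log T}{8\nu\log L}\Bigr\rfloor,$$
where the constant $C_1\ge2$ is chosen below. Since $K\ge1$, we may assume that $J\ge1$ and that $T$ exceeds any given constant.

We build $d$ and an admissible $v$ in rounds. A round starts at a time $t_0$ with $x^v(t_0)=0$. Change the sign of $p$ if necessary, so that $p^\top e^{L^JA}x(t_0)\le0$. Put $t_{J+1}=t_0+L^J$, and for $0\le j\le J$ put
$$\tau_j=L^{J-j},\qquad t_j=t_{J+1}-\tau_j,\qquad \mu_j=c_1\delta\tau_j^{1-\nu}.$$
For a small constant $c_1>0$, Lemma 5 gives a constant $c_2>0$ and pulses $v_j$ of width $\mu_j$ in $[t_j,t_j+1]$ such that
$$\|GBv_j\|\le\delta\ \text{ on }[t_j,t_{J+1}],\qquad p^\top(GBv_j)(t_{J+1})\ge c_2\delta.$$

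On $[t_j,t_{j+1})$ let $d=-Bv_j$, and let $U_j$ be the fuel that the controller spends there. If $U_j>3\rho\bar\lambda\mu_j/L$, *abort* the round at $t_{j+1}$. In that case let $v=v_0+\dots+v_{j-1}$ in this round. Then $x^v=-GBv_j$ has norm at most $\delta$. During the next unit of time, let $v=0$ and let $d$ move $x^v$ linearly to zero. Then start a new round.

Since $\sum_{i<j}\mu_i\le2\mu_j/L$, each aborted round adds at least $\bar\lambda\mu_0/L\ge\bar\lambda c_1\delta L^{-\nu J}$ to $J_1(u)-\rho J_0(v)$. A round lasts at most $2L^J$. Suppose that the first $\lfloor T/(2L^J)\rfloor$ rounds are all aborted, and put $d=v=0$ afterwards. Then
$$J_1(u)-\rho J_0(v)\ge\tfrac14\bar\lambda c_1\delta\,TL^{-(\nu+1)J}\ge\tfrac14\bar\lambda c_1\delta\,T^{3/4},$$
which contradicts (5) for large $T$.

Hence some round is completed. In it let $v=v_0+\dots+v_J$, and put $d=v=0$ afterwards. The control $v$ is admissible, and
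$$p^\top x(t_{J+1})\le\sum_{j=0}^J\bigl(C\tau_j^{\nu-1}U_j-c_2\delta\bigr)\le(J+1)\,\delta\,\Bigl(\frac{3C\bar\lambda c_1}{C_1}-c_2\Bigr).$$
For large $C_1$ this gives $K\ge c_2(J+1)/2$. Since $\log L\le C\log(1+R)$, the bound follows.

*Case (iii).* There are $a>0$ and $k\ge0$ such that $\|e^{tA}\|$ is within constant factors of $(1+t)^ke^{at}$. Fix $t_1\ge1$. Let $\mu=c_1\delta\le\bar\mu$, where $c_1$ depends on $t_1$ and is so small that every pulse $v$ of width $\mu$ in $[0,1]$ has $\|GBv\|\le\delta$ on $[0,t_1]$. By Lemma 5, one such pulse satisfies $\|(GBv)(T)\|\ge c_0\mu\|e^{TA}\|$.

Take $d=-Bv$. Then $v$ is admissible, so $J_1(u)\le\rho\bar\lambda\mu$. By Remark 4, $u=0$ up to time $\min(t_1,T)$. Therefore
$$\|x(T)\|\ge\bigl(c_0-C\rho e^{-at_1}\bigr)\mu\|e^{TA}\|.$$
Choose $t_1$, depending on $\rho$, so that the bracket is at least $c_0/2$. ∎

The ratio $q$ in case (ii) cannot be improved in general. Blocks of different sizes reveal a single clairvoyant pulse at widely separated times, and the feedback may have to pay for it once per block.

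**Proposition 9 (Sharpness of $R_0$).** *For each $q\ge2$ there is a plant in case (ii), with $q$ Jordan blocks on the imaginary axis, that has the following property. If $(1+\varepsilon)R<q$, there is $c>0$ such that $K^*\ge cT^{1/(2q)}$ for all $\delta\le1$ and all large $T$.*

**Proof.** Take one input $u_\sigma$, of weight 1, for each sign vector $\sigma=(\sigma_2,\dots,\sigma_{q+1})$. The undisturbed plant is
$$\frac{d^\ell x_\ell}{dt^\ell}=\sum_\sigma\sigma_\ell u_\sigma\quad(2\le\ell\le q+1),\qquad \dot z_\sigma=-z_\sigma+u_\sigma .$$
It is controllable by the Hautus test, and the states $z_\sigma$ give $B$ full column rank.

Put $\rho=(1+\varepsilon)R$, $t_1=T$, $t_\ell=T^{1/(2\ell-2)}$ for $\ell\ge2$, and $\mu=c_1\delta T^{-1/2}$. Let $v$ be the positive pulse on $[0,\mu]$ in an input $\sigma^*$ to be chosen. The disturbance acts on chain $\ell$ only during $[t_\ell,t_\ell+1]$, where it moves that part of $x^v$ linearly to zero. Since $\mu t_\ell^{\ell-1}=c_1\delta$, the control $v$ is admissible for a small constant $c_1$. Thus $J_1(u)\le\rho\mu$.

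Let $w_\ell=s^{-1}\sum_\sigma\sigma_\ell u_\sigma$, so that $|w_\ell|\le\rho\mu$. The disturbance does not involve $\sigma^*_\ell$ before $t_\ell$. We may therefore choose this sign at time $t_\ell$ so that $\sigma_\ell^*w_\ell(t_\ell)\le0$.

On one of the $q$ intervals $[t_\ell,t_{\ell-1}]$ the controller spends at most $\rho\mu/q$, and there $\sigma^*_\ell w_\ell\le\rho\mu/q$. At $t=t_{\ell-1}$ we have $x_\ell^v(t)=0$ for large $T$. Hence
$$-\sigma_\ell^*x_\ell(t)=\int_0^t\frac{(t-\tau)^{\ell-2}}{(\ell-2)!}\bigl(\min(\tau,\mu)-\sigma^*_\ell w_\ell(\tau)\bigr)d\tau
\ge\mu\Bigl(1-\frac\rho q\Bigr)\frac{(t-t_\ell)^{\ell-1}}{(\ell-1)!}-\rho\mu\,t_\ell\,t^{\ell-2}.$$
Finally, $t_\ell/t\to0$ as $T\to\infty$, and $\mu t^{\ell-1}\ge c_1\delta T^{1/(2q)}$. ∎

## 6 Hands-Off Feedback for Chains of Integrators

In this section no eigenvalue has positive real part, and $q\ge1$. Choose a real Jordan basis of $N$. Let $M_\ell$ be the span of the generators of its chains of length $\ell$, and let $M=\bigoplus_\ell M_\ell$. Then $\dim M=q$, and each $y\in X$ has a unique expansion
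$$y=\sum_\ell\sum_{i=0}^{\ell-1}N^iy_{\ell,i},\qquad y_{\ell,i}\in M_\ell.\tag{6}$$
By Lemma 7, $\phi$ is a norm on $M$ and $\phi(y)=\phi(\sum_\ell y_{\ell,0})$.

John's theorem [19] states that a $q$-dimensional normed space $(M,\phi)$ carries a Euclidean norm $|\cdot|$ with
$$\phi\le|\cdot|\le\sqrt q\,\phi .\tag{7}$$
Adding combinations of generators of shorter chains to a generator gives another Jordan basis with the same $M$. We may therefore assume that the $M_\ell$ are mutually orthogonal.

We study the following auxiliary problem. Two unknown signals $f$ and $\kappa$ take values in $M$ and satisfy $|f|,|\kappa|\le\delta$ on $[0,T]$. We observe the signal $o$ with components
$$o_\ell=s^{-\ell}f_\ell+\kappa_\ell\in M_\ell.\tag{8}$$
We seek a causal imitation $g$ of $f$, with nearly the same iterated integrals and little extra fuel. We first treat one length $\ell$, and omit the subscript.

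**Lemma 10 (Cascade).** *Let $\eta>0$ and $L\ge2$. There is a causal map $o\mapsto g$ on $M_\ell$, independent of $T\ge2$, with the following properties on $[0,T]$.*

*(a) $|g|=O(\delta)$ and $|s^{-\ell}(f-g)|=O\bigl(\delta(1+\log T/\log L)\bigr)$.*

*(b) $\int\phi(g)\le(1+\eta)(L-1)^\ell\int\phi(f)$.*

*(c) If $L=2$ and $\ell\ge2$, there is a signal $\omega\ge0$ with $\int\omega\le\eta\int|f|$ such that*
$$\int_I\bigl(\psi(g)-\psi(f)\bigr)\le\int_I\omega+O(\delta),$$
*uniformly over intervals $I\subset[0,T]$ and sublinear functions with $|\psi(y)|\le|y|$. The term $O(\delta)$ can be omitted if $\psi\ge0$ and $I$ starts at $0$.*

**Proof.** *Construction.* Let $\Theta\ge4$ be large, depending only on $\eta$ and $q$. Put
$$H=1+\bigl((1+2s)^\ell-1\bigr)E_\gamma,\qquad Q=(1+2s)^{-\ell}H.$$
By (1), we can fix $\gamma$ so that $\|H-1\|_*\le1/\Theta$. Since $1-Q=(1-(1+2s)^{-\ell})(1-E_\gamma)$, both $s^iQ$ and $s^{-i}(1-Q)$ are filters for $0\le i\le\ell$.

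For $j\ge0$ put
$$\gamma_j=L^{-j},\qquad F_j=(1+s/\gamma_j)^{-\ell},\qquad \theta_j=\Theta\,(2-\sqrt{\gamma_j})(2\gamma_j)^\ell\delta .$$
For $j\ge1$ put $H_j(s)=H(s/\gamma_{j-1})$, $Q_j(s)=Q(s/\gamma_{j-1})$ and
$$P_j=\frac{F_j}{F_{j-1}}=\Bigl(\frac1L+\Bigl(1-\frac1L\Bigr)\frac{\gamma_j}{s+\gamma_j}\Bigr)^\ell .$$
The impulse response of $P_j$ is a probability measure with mean at most $\ell/\gamma_j$.

Let $a_0=s^\ell F_0o$, so that $|a_0|\le(1+2^\ell)\delta\le\theta_0$. For $j\ge1$ define, at each time,
$$(a_j,b_j)=\begin{cases}(P_ja_{j-1},\,0)&\text{if }|P_ja_{j-1}|\le\theta_j,\\(0,\,P_ja_{j-1})&\text{otherwise.}\end{cases}$$
Level $j$ releases $b_j$ and passes $a_j$ on to the next level. We always have $|a_j|\le\theta_j$. The output is
$$g=\sum_{j\ge1}Q_jF_j^{-1}b_j .$$

*Number of levels.* The mass of $P_j$ on $[0,T]$ is at most $L^{-\ell}(1+\gamma_{j-1}T)^\ell$, while
$$\theta_j/\theta_{j-1}\ge L^{-\ell}\bigl(1+\sqrt{\gamma_{j-1}}/8\bigr).$$
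Let $J$ be the least integer with $\gamma_J\le(2^{\ell+3}T)^{-2}$. Since $(1+t)^\ell\le1+2^\ell t$ for $t\in[0,1]$, we get $b_j=0$ on $[0,T]$ for all $j>J$. Also $J=O(1+\log T/\log L)$.

*Part (a).* Put
$$o^{(j)}=s^{-\ell}F_j^{-1}a_j=(1+\gamma_j/s)^\ell\,\gamma_j^{-\ell}a_j,\qquad\text{where }\ \gamma_j^{-\ell}|a_j|=O(\delta).$$
Then $o^{(0)}=o$ and $o^{(j-1)}-o^{(j)}=s^{-\ell}F_j^{-1}b_j$. Hence
$$g=\sum_{j=1}^Js^\ell Q_j\bigl(o^{(j-1)}-o^{(j)}\bigr),\qquad o-s^{-\ell}g=o^{(J)}+\sum_{j=1}^J(1-Q_j)\bigl(o^{(j-1)}-o^{(j)}\bigr).$$
For $i\in\{j-1,j\}$ and $0\le r\le\ell$, scaling gives
$$\|(\gamma_i/s)^rs^\ell Q_j\|_*\le\gamma_{j-1}^\ell\|s^{\ell-r}Q\|_*,\qquad\|(\gamma_i/s)^r(1-Q_j)\|_*\le\|s^{-r}(1-Q)\|_*.$$
So the $j$th term of the first sum is $O(\gamma_{j-1}^\ell\delta)$, and each term of the second is $O(\delta)$. Since $\gamma_JT\le1$, also $o^{(J)}=O(\delta)$. Together with (8), this proves (a).

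*Parts (b) and (c).* The noise at level $j$ is $s^\ell F_j\kappa$. Its norm is at most $(2\gamma_j)^\ell\delta\le\theta_j/\Theta$. The signals $a_j^*=a_j-s^\ell F_j\kappa$ satisfy
$$a_0^*=F_0f,\qquad a_j^*+b_j=P_ja_{j-1}^*,\qquad|a_j^*|\le2\theta_j.$$
Whenever $b_j\ne0$, we have $a_j=0$ and hence $|a_j^*|\le|b_j|/\Theta$. For sublinear $\psi$ with $|\psi(y)|\le|y|$, it follows that at all times
$$\psi(b_j)+\psi(a_j^*)\le\psi(P_ja^*_{j-1})+2|b_j|/\Theta.$$
Thus a level loses a fraction of what it releases, and nothing of what it passes on. Integrate, apply Lemma 1 to $P_j$ and $F_0$, and sum over $j$:
$$\sum_j\int_I\psi(b_j)\le\int_I\psi(f)+\frac2\Theta\sum_j\int_I|b_j|+\beta.\tag{9}$$
Here we can take $\beta=0$ if $\psi\ge0$ and $I$ starts at $0$. In general we can take
$$\beta=2\ell\delta+4\ell\sum_{j=1}^J\theta_{j-1}/\gamma_j+2T\theta_J,$$
which is $O(\delta)$ when $L=2$ and $\ell\ge2$.

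With $I=[0,T]$ and $\psi=|\cdot|$, (9) gives $\sum_j\int|b_j|\le2\int|f|$. With $\psi=\phi$, it then gives
$$\sum_j\int\phi(b_j)\le\Bigl(1+\frac{4\sqrt q}\Theta\Bigr)\int\phi(f).$$
Up to a scaling of $s$, the filter $Q_jF_j^{-1}$ is $H\cdot\bigl((1+Ls)/(1+2s)\bigr)^\ell$. Its norm is at most $(1+1/\Theta)(L-1)^\ell$. This proves (b) for large $\Theta$.

If $L=2$, then $g=\sum_jH_jb_j$, so $\psi(g)\le\sum_j\bigl(\psi(b_j)+|(H_j-1)b_j|\bigr)$. Now (9) gives (c) with
$$\omega=\sum_j\bigl(|(H_j-1)b_j|+2|b_j|/\Theta\bigr),\qquad\int\omega\le\frac6\Theta\int|f|.\qquad∎$$

We next combine the different lengths. Put $\Lambda=1$ if $\nu=1$, and $\Lambda=1+\log T/\log(1+R)$ if $\nu\ge2$.

**Proposition 11.** *Let $\eta>0$ and $R\ge R_0$. For the observations (8) there is a causal map $o\mapsto g$, independent of $T\ge2$, such that on $[0,T]$*
$$|g|=O(\delta),\qquad|s^{-\ell}(f_\ell-g_\ell)|=O(\delta\Lambda)\ \text{ for all }\ell,\qquad\int\phi(g)\le(1+\eta)R\int\phi(f).$$

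**Proof.** Suppose first that $\nu\ge2$ and $R\ge q$. Apply Lemma 10 to each $M_\ell$ with $L=1+(R/q)^{1/\nu}$. Then $(L-1)^\ell\le R/q$ and $\log(1+R)\le C\log L$. By orthogonality and (7), $\sum_\ell\phi(f_\ell)\le\sqrt q\,|f|\le q\phi(f)$. The claims follow.

In the remaining cases $R_0=1$. Thus $M=M_1\oplus M_+$, where either $\nu=1$ and $M_+=\{0\}$, or $\nu\ge2$, $M_+=M_\nu$ and $R<q$. It suffices to obtain the fuel ratio $1+C\eta$ for all small $\eta$. Let $g_+$ be given by Lemma 10 with $L=2$ and with $\eta^2$ in place of $\eta$, or let $g_+=0$ if $M_+=\{0\}$. It has the required amplitude and error. It remains to choose $g_1$.

*Prices.* Let $\mathcal Q=\{p\in M_1:\langle p,a\rangle\le(1-\eta)\phi(a)\text{ for all }a\in M_1\}$. Its elements satisfy $|p|\le1$. For $p\in\mathcal Q$ and $y\in M_+$ put
$$\psi_p(y)=\min_{a\in M_1}\bigl(\phi(a+y)-\langle p,a\rangle\bigr).$$
This function is sublinear in $y$, and $\psi_0\ge0$. The expression being minimized is at least $\eta\phi(a)-\phi(y)$, and equals $\phi(y)$ at $a=0$. Hence $|\psi_p(y)|\le|y|$, every minimizer has $|a|\le2\sqrt q\,|y|/\eta$, and
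$$|\psi_p(y)-\psi_{p'}(y)|\le2\sqrt q\,\eta^{-1}|p-p'|\,|y|.\tag{10}$$

For a large parameter $\Gamma$ define
$$\Phi(e)=\max_{p\in\mathcal Q}\bigl(\langle p,e\rangle-\tfrac12\Gamma\delta|p|^2\bigr),\qquad e\in M_1.$$
We have $\Phi\ge0$ and $\Phi(0)=0$. The maximizer $\pi(e)=\nabla\Phi(e)$ is the projection of $e/(\Gamma\delta)$ onto $\mathcal Q$, so it has Lipschitz constant $1/(\Gamma\delta)$. If $\Gamma\ge\sqrt q/\eta$ and $|e|\ge\Gamma^2\delta$, then
$$\langle\pi(e),e\rangle\ge\Phi(e)\ge(1-\eta)\phi(e)-\tfrac12\Gamma\delta\ge(1-2\eta)\phi(e).\tag{11}$$

*The rule.* Let $e=s^{-1}(f_1-g_1)$. At each integer time $k$ we know $e_k=e(k)+\kappa_1(k)$. On $[k,k+1)$ put $g_1=a+b$, with $a$ and $b$ as follows.

Let $a(t)$ be the minimizer of least norm in the definition of $\psi_{\pi(e_k)}(g_+(t))$. Then $|f_1-a|\le D\delta$ for a constant $D=O(1)$ independent of $\Gamma$. Let $b=(D+2)\delta\,e_k/|e_k|$ if $|e_k|\ge\Gamma^2\delta$, and $b=0$ otherwise.

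Take $\Gamma^2\ge D+2$. If $b\ne0$, then $|e_{k+1}|\le|e_k|$. If $b=0$, then $|e_{k+1}|\le(\Gamma^2+D+2)\delta$. So $e$ and $g_1$ are $O(\delta)$ once $\Gamma$ is fixed.

*Fuel.* From here on, $O(\cdot)$ is also independent of $\Gamma$. Put $p(t)=\pi(e(t))$. On $[k,k+1)$ we have $|p(t)-\pi(e_k)|\le(2D+3)/\Gamma$. Let $\sigma=\phi(a+g_+)+\phi(b)$. Then $\phi(g)\le\sigma$, and each of $|a|$, $|b|$, $|g_+|$ is at most $\sqrt q\,\sigma$. By the choice of $a$, by (10) and (11), and by the definition of $\psi_p(f_+)$,
$$\begin{aligned}\sigma+\frac{d}{dt}\Phi(e)&=\bigl(\phi(a+g_+)-\langle p,a\rangle\bigr)+\bigl(\phi(b)-\langle p,b\rangle\bigr)+\langle p,f_1\rangle\\&\le\psi_p(g_+)+\bigl(2\eta+O(1/\Gamma)\bigr)\sigma+\phi(f)-\psi_p(f_+).\end{aligned}\tag{12}$$

Put $W=\int(\sigma+\phi(f))$. The total variation of $p$ is at most $CW/(\Gamma\delta)$. Cut $[0,T]$ whenever the accumulated variation first reaches a positive multiple of $\eta^2$. There are at most $CW/(\Gamma\delta\eta^2)$ cuts.

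On each piece replace $p$ by its initial value. By (10), this changes $\int(\psi_p(g_+)-\psi_p(f_+))$ by at most $C\eta W$. Now apply Lemma 10(c) on each piece. The first piece has $p(0)=0$ and contributes no term $O(\delta)$. Therefore
$$\int\bigl(\psi_p(g_+)-\psi_p(f_+)\bigr)\le\bigl(C\eta+O(1/\Gamma)\bigr)W.$$
Integrate (12) and fix $\Gamma$ sufficiently large. We obtain $\int\sigma\le\int\phi(f)+C\eta W$. For small $\eta$, this yields $\int\phi(g)\le(1+C\eta)\int\phi(f)$. ∎

## 7 Hands-Off Feedback for General Plants

The first stage of the controller is a sampled dead-zone law, which applies to every plant (2). Let $B^+$ be a left inverse of $B$, and put $\beta_0=\|B^+\|(2+\|A\|)$. Fix $\alpha\ge1$, assume $\delta\le(\log2)/\alpha$, and let $h=1/\lceil1/\delta\rceil$. Define $y$, $z$ and $w$ by
$$y=G(Bw+d),\qquad z=-B^+(s+\alpha)^{-1}(sI-A)y,$$
$$w_i(t)=\begin{cases}\operatorname{sign}z_i(kh)&\text{if }|z_i(kh)|>(\beta_0+4)\delta,\\0&\text{otherwise,}\end{cases}\qquad kh\le t<(k+1)h.$$
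The signal $y$ is known to the controller, since $y=x-GB(u-w)$.

**Lemma 12 (Dead zone).** *Let $v$ be admissible, and put $\zeta=(s+\alpha)^{-1}(v-w)$ and $r=(A+\alpha I)B\zeta$. Then, on $[0,T]$,*
$$\|\zeta\|\le C\delta,\qquad J_1(w)+J_1(\alpha\zeta)\le J_1(v),\qquad y=x^v-B\zeta-Gr.\tag{13}$$

**Proof.** We have $y=x^v-GB(s+\alpha)\zeta$, which gives the last identity. It also gives
$$z-\zeta=-B^+(s+\alpha)^{-1}(sI-A)x^v,$$
so $\|z-\zeta\|\le\beta_0\delta$.

If $w_i\ne0$ on a sampling interval, then $w_i\zeta_i>4\delta$ at its start. Throughout the interval, $w_i\zeta_i>4\delta e^{-\alpha h}-2h\ge0$. Thus $w_i$ has the sign of $\zeta_i$ whenever it is nonzero, and almost everywhere
$$\frac{d}{dt}|\zeta_i|\le-\alpha|\zeta_i|+|v_i|-|w_i|.$$
Integration gives the fuel inequality.

If $|\zeta_i(kh)|>(2\beta_0+4)\delta$, then $|w_i|=1$ and $|\zeta_i|$ does not grow on that interval. Otherwise it grows by at most $h\le\delta$. Hence $|\zeta_i|\le(2\beta_0+5)\delta$. ∎

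The remainder $r$ is unknown to the controller. By (13), it has amplitude $O(\delta)$, its response is known up to $O(\delta)$, and the fuel $J_1(\alpha\zeta)$ is still available to imitate it.

**Proof of the upper bounds in Theorem 8.** Fix $d$ and an admissible $v$. By Remark 4, we may assume that $T$ is an integer.

In case (iii) take $\alpha=1$ and $u=w$. Then $J_0(u)=J_1(w)\le J_1(v)$, and (13) gives
$$\|x\|=O\Bigl(\delta+\delta\int\|e^{tA}\|\,dt\Bigr)=O\bigl(\delta\|e^{TA}\|\bigr).$$
The same controller gives $\|x\|=O(\delta)$ if $A$ is Hurwitz. In all other cases Section 6 applies. Fix a small $\eta>0$ and take $\alpha=1/\eta$.

*Step 1: reduction to chains.* Put $\tilde r=e^{-tS}\Pi r$ and $\xi=e^{-tS}\Pi Gr$. Then $\dot\xi=N\xi+\tilde r$. In the coordinates (6),
$$\xi_{\ell,\ell-1}=\sum_{i=0}^{\ell-1}s^{i-\ell}\tilde r_{\ell,i}.$$
Define
$$f_\ell=\tilde r_{\ell,0}+\sum_{i=1}^{\ell-1}s^iE_\eta\tilde r_{\ell,i},\qquad o_\ell=-\bigl(e^{-tS}\Pi y\bigr)_{\ell,\ell-1}.$$
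We have $f=O(\delta)$. Since each $s^{i-\ell}(1-E_\eta)$ is a filter,
$$\xi_{\ell,\ell-1}=s^{-\ell}f_\ell+O(\delta).\tag{14}$$
By (13), $o_\ell=\xi_{\ell,\ell-1}+O(\delta)$. So the known signal $o$ has the form (8), with a fixed multiple of $\delta$ in place of $\delta$. Let $g$ be the output of Proposition 11.

Since $r=(I+\eta A)B\,\alpha\zeta$, Lemma 7(b) gives
$$\int\phi(\tilde r)\le(1+C\eta)J_1(\alpha\zeta),\qquad\int\|\tilde r\|\le CJ_1(\alpha\zeta).$$
By (1), the terms with $i\ge1$ add at most $C\eta J_1(\alpha\zeta)$ to $\int\phi(f)$. Therefore
$$\int\phi(g)\le(1+C\eta)R\,J_1(\alpha\zeta).\tag{15}$$

Let $\dot\chi=N\chi+\tilde r-g$ with $\chi(0)=0$. By (14) and Proposition 11, $\chi_{\ell,\ell-1}=O(\delta\Lambda)$. The input $\tilde r-g$ is $O(\delta)$. Hence, for $\tau\in[t-1,t]$, the value $\chi_{\ell,\ell-1}(\tau)$ differs by $O(\delta)$ from
$$\sum_{i=0}^{\ell-1}\chi_{\ell,\ell-1-i}(t)\,\frac{(\tau-t)^i}{i!}.$$
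The coefficients of this polynomial are bounded by $C$ times its maximum on $[t-1,t]$. Thus $\chi=O(\delta\Lambda)$, that is,
$$\Pi Gr-G\bigl(e^{tS}g\bigr)=e^{tS}\chi=O(\delta\Lambda).\tag{16}$$

*Step 2: realization by the actuators.* With the controls of Lemma 7(c), define
$$\Delta_k=\int_{k-1}^ke^{(k-t)A}e^{tS}g(t)\,dt,\qquad\tilde u(t)=\sum_{k\ge1}u_{\Delta_k}(t-k).$$
At most $T_\eta+1$ terms are nonzero at any time, so $\tilde u=O(\delta)$. After time $k+T_\eta$, the $k$th term has exactly the same effect on $X$ as the restriction of $e^{tS}g$ to $[k-1,k]$. Hence $\Pi GB\tilde u-G(e^{tS}g)=O(\delta)$.

The stable component of $G(B\tilde u-r)$ is $O(\delta)$, because its input is. By (13) and (16), the trajectory of $\bar u=w+\tilde u$ is
$$y+GB\tilde u=x^v-B\zeta+G(B\tilde u-r)=O(\delta\Lambda).$$

Also $\phi(\Delta_k)\le\int_{k-1}^k\phi(g)$ and $\|\Delta_k\|\le C\int_{k-1}^k\phi(g)$. Lemma 7(c), (15) and (13) now give
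$$J_1(\bar u)\le J_1(w)+(1+C\eta)R\,J_1(\alpha\zeta)\le(1+C\eta)R\,J_1(v).$$
Choose $\eta$ so that $C\eta\le\varepsilon$. Then choose $\delta_0\le\eta\log2$ so small that $\|\bar u(t)\|_\infty\le1+O(\delta)\le1+\varepsilon$.

*Step 3: from fuel to on-time.* Since $1/h$ is an integer, $\bar u$ is known on each sampling interval at the start of that interval. Replace it there by the control $u$ of Lemma 6, with $a=1+\varepsilon$. The state is unchanged at the sampling instants and changes by $O(h)=O(\delta)$ between them. Moreover,
$$J_0(u)\le\frac{J_1(\bar u)}{1+\varepsilon}\le RJ_1(v)\le RJ_0(v).$$
The controller uses neither $v$ nor $T$, so (3) follows by taking the infimum over $v$.

To define the controller for all disturbances, put $u=0$ from the first sampling instant $kh$ at which no control is admissible on $[0,kh]$. By Remark 4, the amplitude bound holds until then. ∎

## 8 Examples

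**The plant of [1].** Consider
$$A=\begin{bmatrix}0&-1&0&0\\1&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix},\qquad B=\begin{bmatrix}2\\0\\0\\0\end{bmatrix}.$$
It has one Jordan block of size 2 at the origin and two simple imaginary eigenvalues, so $R_0=1$. For small $\delta$, a single feedback of amplitude $1+\varepsilon$ is on no longer than any admissible clairvoyant control, on every horizon. It keeps the state within $O(\delta\log T)$. Conversely, Theorem 8(ii) shows that a feedback which keeps the state within $K\delta$ must have $1+R\ge T^{c_*/K}$.

**Passive mechanical systems.** Consider $M_0\ddot\theta+D_0\dot\theta+K_0\theta=B_0u$ with symmetric $M_0\succ0$ and $D_0,K_0\succeq0$. Assume that the system is controllable and that $B_0$ has full column rank. The energy of a free motion does not increase, so $\|e^{tA}\|\le C(1+t)$. Hence $\nu\le2$ and $R_0=1$. At $R=1$, the factor $K^*$ is bounded if all free motions are bounded, and is of order $\log T$ otherwise.

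**The need for an actuator margin.** Take the double integrator with $\delta\le1$, $\varepsilon=0$ and the constant disturbance $d=-B$. The control $v\equiv1$ is admissible. The zero control is admissible up to time $\delta/2$, so by Remark 4 the feedback is off until then. Afterwards a control with $|u|\le1$ cannot raise the velocity above $-\delta/2$. Thus $K^*\ge(T-1)/2$ for every $R$. For small $\delta$, any positive margin reduces this linear growth to logarithmic growth.

## 9 Conclusion

For controllable linear plants with independent inputs and small tolerances, we have determined up to constant factors how much accuracy a hands-off controller loses by not knowing the future, at every on-time ratio $R\ge R_0$ and every positive actuator margin. The loss is bounded, logarithmic or exponential in the horizon, according to the growth of the free motion. When the nontrivial Jordan blocks on the imaginary axis have equal size, no hands-off time has to be given up.

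We have not optimized the constants, and the construction assumes an exact model. It remains open to find the smallest ratio that permits logarithmic growth for each individual plant with unequal blocks, and to extend the result to output feedback and nonlinear plants.

## References

[1] M. Nagahara, D. E. Quevedo and D. Nešić, "Maximum-hands-off control and $L^1$ optimality," *Proc. IEEE CDC*, 2013; arXiv:1307.8232.

[2] M. Nagahara, D. E. Quevedo and D. Nešić, "Maximum hands-off control: a paradigm of control effort minimization," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[3] D. Chatterjee, M. Nagahara, D. E. Quevedo and K. S. Mallikarjuna Rao, "Characterization of maximum hands-off control," *Systems Control Lett.*, vol. 94, 2016.

[4] S. Ganguly and K. Kashima, "Robust maximum hands-off optimal control: existence, maximum principle, and $L^0$-$L^1$ equivalence," arXiv:2601.07256, 2026.

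[5] Y. Oishi, T. Iwata and M. Nagahara, "Infinite-horizon sparse optimal control: solution through a finite-horizon subproblem and its receding-horizon implementation," arXiv:2608.17464, 2026.

[6] K. Ito, T. Ikeda and K. Kashima, "Sparse optimal stochastic control," *Automatica*, vol. 125, 2021.

[7] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[8] G. Shi, Y. Lin, S.-J. Chung, Y. Yue and A. Wierman, "Online optimization with memory and competitive control," arXiv:2002.05318, 2020.

[9] C. J. Argue, A. Gupta, G. Guruganesh and Z. Tang, "Chasing convex bodies with linear competitive ratio," *Proc. SODA*, 2020.

[10] M. Sellke, "Chasing convex bodies optimally," *Proc. SODA*, 2020.

[11] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, 2000.

[12] K. Yi and Q. Zhang, "Multidimensional online tracking," *ACM Trans. Algorithms*, vol. 8, 2012.

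[13] D. Baby and Y.-X. Wang, "Adaptive online estimation of piecewise polynomial trends," *Proc. NeurIPS*, 2020.

[14] D. L. Donoho, "De-noising by soft-thresholding," *IEEE Trans. Inform. Theory*, vol. 41, 1995.

[15] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems Control Lett.*, vol. 18, 1992.

[16] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[17] H. Halkin, "A generalization of LaSalle's 'bang-bang' principle," *SIAM J. Control*, vol. 2, 1965.

[18] L. W. Neustadt, "Optimization, a moment problem, and nonlinear programming," *SIAM J. Control*, vol. 2, 1964.

[19] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, Interscience, 1948.
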